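# How Far Can SaPHyRa's Exact Subspace Reach? Two Hop Thresholds for High-Precision Betweenness Ranking, Tight under Orthogonal Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** SaPHyRa ranks nodes by betweenness centrality by summing over the shortest paths of two hops and sampling the longer ones. The summed part, called the exact subspace, is what separates nodes of small centrality. We ask how many hops this subspace can contain before evaluating it to high precision takes quadratic time.

We answer the question for unweighted undirected networks whose weak $r$-coloring number is at most a constant $d$. The case $r=1$ is bounded degeneracy. Fix a hop limit $\ell$ and an inverse-polynomial relative error. The $\ell$-hop betweenness of all nodes can be computed in near-linear time if $\ell<\frac32(r+1)$, and in truly subquadratic time if $\ell<2(r+1)$. Under the Orthogonal Vectors Hypothesis, neither threshold can be raised by even one hop. From the first threshold on, the best exponent tends to 2 as $d$ grows. From the second on, it equals 2 for one fixed $d$. The lower bounds already hold for ranking two nodes, separated by an inverse-polynomial gap, in a biconnected network of diameter $\ell$.

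## I. Introduction

A node of small betweenness centrality is rarely hit by a random shortest path, so sampling says little about its rank. Thai, Thai, Vu and Dinh [1] address this in SaPHyRa. They split the network into bi-components, evaluate the two-hop shortest paths exactly, and sample only the remaining paths. They credit the two-hop part with removing false zeros and thereby improving the ranking.

Their bound for this part is $O(K)$, where $K$ is the sum of the squared degrees of the targets' neighbors. This can be quadratic on a network as simple as $K_{2,n}$. *Can the two-hop subspace be evaluated in linear time on sparse networks? Could it be extended to three hops, or four?*

The answers depend on the scale at which the network is sparse. Let $\mathcal G(r,d)$ be the class of unweighted undirected graphs with weak $r$-coloring number at most $d$. Table I gives the classification. Its lower bounds assume the Orthogonal Vectors Hypothesis (OVH).

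| Hop limit | For $r=1$ | Algorithm | Lower bound under OVH |
|---|---|---|---|
| $\ell<\frac32(r+1)$ | $\ell=2$ | $\tilde O(n)$ | |
| $\frac32(r+1)\le\ell<2(r+1)$ | $\ell=3$ | $\tilde O(n^{2-\delta})$, $\delta=\delta(r,d)>0$ | $\delta\to0$ as $d\to\infty$ |
| $\ell\ge2(r+1)$ | $\ell\ge4$ | $\tilde O(n^2)$ [2], [3] | $n^{2-o(1)}$ for $d=3\ell+5$ |

*Table I. Time to compute all $\ell$-hop betweenness values on $\mathcal G(r,d)$ to inverse-polynomial relative error, for fixed $r,d,\ell$.*

This paper makes three contributions.

- We give the algorithms in the first two rows. They are deterministic, and their dependence on the relative error $\epsilon$ is polylogarithmic. In particular, every fixed hop limit takes near-linear time on every class of bounded expansion.
- We construct networks showing that both thresholds are tight under OVH. They are biconnected, so bi-component decomposition does not help. They have diameter $\ell$, so Table I also classifies *ordinary* betweenness on networks of diameter at most $\ell$.
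- We evaluate the two-hop subspace of [1] exactly with $O(d2^dn)$ arithmetic operations on networks of degeneracy $d$. Under OVH, time $2^{o(d)}m^{2-\delta}$ is impossible for every $\delta>0$.

The lower bounds concern inverse-polynomial precision and do not exclude faster constant-factor estimates. The results are theoretical: beyond two hops, the hidden constants are very large.

**Organization.** Section II defines the problems. Section III gives the algorithms and Section IV the hard networks. All proofs are in the Appendix.

**Related work.** Distance-limited betweenness is usually computed by a truncated search from every node [3], [4], following Brandes [2]. One hub can make this quadratic. Conditional quadratic lower bounds for betweenness in sparse graphs are known [5], [6], even at constant degree [7]. What is new in our lower bounds is the exact diameter at which hardness begins, for each level of sparsity.

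Demaine et al. [8] compute localized closeness-type centralities in linear time on classes of bounded expansion. Those measures depend only on distances. Betweenness also divides by the number of tied shortest paths, which is unbounded.

The closest earlier result is the hierarchy of Paul-Pena and Seshadhri [9], which builds on [10]. In our indexing, they count homomorphisms of a fixed pattern in linear time when its induced cycles are shorter than $3(r+1)$. Otherwise they derive a superlinear lower bound from triangle detection, by subdividing edges. Our first threshold is their inequality applied to the cycle formed by two tied paths, and we also use subdivision. Their algorithm does not directly apply here, since approximating a reciprocal requires patterns with unboundedly many parallel paths. Our second threshold has no counterpart in their dichotomy.

We borrow several tools: fraternal augmentations and the orders they yield [11], [12], subset tables for degenerate graphs [13], series expansion at each scale as in multipole methods [14], reverse differentiation [15], and Bentley's rectangle sweep [16].

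## II. Preliminaries

Throughout, $G=(V,E)$ is simple, undirected and unweighted, with $n$ nodes and $m$ edges. We treat $r,d\ge1$ and $\ell\ge2$ as constants, except in the bounds for two hops that display $d$. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$ whose exponents may depend on these constants. We write $p=r+1$.

### A. Ranking with an $\ell$-hop exact subspace

Let $\sigma_{st}$ count the shortest $s$–$t$ paths, and let $\sigma_{st}(v)$ count those having $v$ as an inner node. Given weights $\mu:V\to\{1,\dots,n\}$, define

$$B_\ell(v)=\sum_{(s,t):\ 2\le \mathrm{dist}(s,t)\le\ell}\mu(s)\mu(t)\,\frac{\sigma_{st}(v)}{\sigma_{st}}.$$

If $\mu\equiv1$ and the diameter is at most $\ell$, then $B_\ell(v)/(n(n-1))$ is the betweenness centrality of $v$.

To recover the exact-subspace risk of a target in [1], take $\mu$ to be the out-reach in each bi-component, add the values $B_2$ over the bi-components, and normalize. Bi-components are subgraphs of total size $O(n+m)$, so our upper bounds carry over to that setting.

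For $0<\epsilon<1/2$, an *$\epsilon$-estimate* gives every node a value within $\epsilon B_\ell(v)$ of $B_\ell(v)$. It has no false zeros, and it correctly orders all pairs whose ratio exceeds $(1+\epsilon)/(1-\epsilon)$.

Our lower bounds hold for a weaker task.

**Problem $\mathsf{Compare}_\ell$.** Given $G$ with $\mu\equiv1$ and targets $u,v$ with $|B_\ell(u)-B_\ell(v)|\ge1/n$, decide which target has the larger value.

Here $B_\ell\le n^2$, so an $n^{-4}$-estimate solves the problem.

### B. Sparse networks

Fix a linear order $<$ on $V$. Let $W_i[s]$ be the set of nodes $x$ that are the smallest node on some walk of length at most $i$ from $s$ to $x$. A graph belongs to $\mathcal G(r,d)$ if some order has $|W_r[s]|\le d$ for all $s$ [17].

Thus $\mathcal G(1,d)$ consists of the graphs of degeneracy at most $d-1$, and every graph in $\mathcal G(r,d)$ has $m\le dn$. A class has bounded expansion exactly when, for each $r$, it lies in some $\mathcal G(r,d)$ [18].

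**Lemma 1.** *If $x\in W_i[s]$, $y\in W_j[s]$ and $i+j\le r$, then $x\in W_r[y]$ or $y\in W_r[x]$.*

Our algorithms do not need to be given an order. The next lemma adapts [11], [12].

**Lemma 2.** *For $G\in\mathcal G(r,d)$, an order with $|W_r[s]|\le D$ for all $s$ can be found in $\tilde O(n)$ time, where $D$ depends only on $r$ and $d$.*

### C. Hardness assumption

OVH states that for every $\delta>0$ there is a $c$ such that no randomized $O(N^{2-\delta})$-time algorithm decides whether two lists of $N$ vectors in $\{0,1\}^{c\log N}$ contain an orthogonal pair, one vector from each list. It follows from the randomized Strong Exponential Time Hypothesis [19].

## III. Extending the Exact Subspace

There may be quadratically many pairs within $\ell$ hops, so we must sum over them without listing them.

### A. Direct computation for two hops

Order a graph of degeneracy $d$ so that every node $s$ has a set $N^-(s)$ of at most $d$ smaller neighbors. For all but $O(d^2n)$ pairs $(s,t)$, the common neighbors are exactly $N^-(s)\cap N^-(t)$. Inclusion–exclusion handles these pairs together.

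**Theorem 3.** *In a graph of degeneracy $d$, all values $B_2(v)$ can be computed exactly with $O(d2^dn)$ arithmetic operations. Numbers of $O(d+\log(n/\epsilon))$ bits suffice for an $\epsilon$-estimate.*

### B. Partitioning shortest paths into channels

For the rest of this section, let $G\in\mathcal G(r,d)$ carry the order of Lemma 2, and assume $\ell<2p$.

**A second order.** Put $\rho=\lfloor r/2\rfloor$. Let $e_h(s)$ be the $h$-th smallest node of $W_\rho[s]$, when it exists. Sort the nodes lexicographically by their lists $(e_1(s),e_2(s),\dots)$, and call the resulting order $\prec$. A partial map is *tame* if it is a restriction of some $e_h$.

**Lemma 4.** *Each set $e_h^{-1}(x)$ is a union of at most $2^D$ intervals of $\prec$.*

**Channels.** Give each node $v$ a variable $X_v$. The *monomial* of a walk is the product of the variables at its inner positions. A *channel* is a matrix

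$$M(s,t)=a(s)\;w\big(f(s),g(t)\big)\;b(t).$$

Here $f$ and $g$ are partial maps from $V$ to $V$, whose values we call *keys*. The *table* $w$ has $O(n)$ nonzero entries. The entries of $a,w,b$ are polynomials with nonnegative integer coefficients, and $a,b$ are nonzero exactly on the domains of $f,g$. An expression with an undefined key is zero.

A channel has *depth* $(i,i')$ if $f(s)\in W_i[s]$ and $g(t)\in W_{i'}[t]$ whenever the keys are defined. All circuits below use only $+$, $-$ and $\times$.

**Lemma 5.** *In $\tilde O(n)$ time one can build $O(1)$ channels $M_q$, each with an assigned length in $\{0,\dots,\ell\}$ and an assigned depth $(i,i')$, together with a circuit for all entries of $a_q,w_q,b_q$. These entries are at most $n^{O(1)}$ at $X=\mathbf 1$, and the following hold.*

1. *Let $U_j$ be the sum of the channels of length $j$. If $j<\mathrm{dist}(s,t)$, then $U_j(s,t)=0$. If $j=\mathrm{dist}(s,t)$, then $U_j(s,t)$ is the sum of the monomials of the shortest $s$–$t$ paths.*
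2. *Each channel is **diagonal** or a **bridge**. A diagonal channel has its table supported on pairs $(c,c)$, and has $i+i'\le\ell$. A bridge has $i+i'\le\ell-p$.*
3. *If $i\le\rho$ then $f$ is tame, and if $i'\le\rho$ then $g$ is tame.*

The two thresholds are visible here. Since $\ell<2p$, every bridge has at least one tame side. If $\ell<3p/2$, then $\ell-p\le\rho$ and both sides are tame.

### C. Evaluating product sums

For a nonempty set $P$ of channels, a *product sum* is an expression

$$\sum_{s,t}\alpha(s)\,\beta(t)\prod_{q\in P}\omega_q\big(f_q(s),g_q(t)\big),\tag{1}$$

where $\omega_q$ vanishes outside the support of $w_q$. We regard it as a polynomial in the $O(n)$ entries of $\alpha$, $\beta$ and the $\omega_q$. The division by $\sigma_{st}$ reduces to such expressions.

**Lemma 6.** *If a circuit for each product sum can be built in time $T\ge n$, then an $\epsilon$-estimate can be computed in time $\tilde O(T)$.*

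A *weighted rectangle* is a matrix that is constant on the product of a row interval and a column interval, and zero elsewhere.

**Lemma 7.** *Let $R_1,\dots,R_k$ be $O(1)$ matrices with at most $n$ rows and columns, each given as a sum of $O(n)$ weighted rectangles. A circuit computing $\sum_{s,t}\alpha(s)\beta(t)\prod_qR_q(s,t)$ from $\alpha$, $\beta$ and the weights can be built in $\tilde O(n)$ time.*

Below the first threshold, each bridge is a sum of rectangles. The diagonal channels could cut these into too many pieces, but Lemma 1 shows that they do not.

**Lemma 8.** *If $\ell<3p/2$, a circuit for (1) can be built in $\tilde O(n)$ time.*

Between the thresholds, some bridges have intervals only on the rows and others only on the columns. We use a gap in the lengths of these intervals.

**Lemma 9.** *If $\ell<2p$ and $k=|P|$, a circuit for (1) can be built in $\tilde O(n^{2-\delta})$ time, where $\delta=(2k+1)^{-(k+1)}$.*

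### D. Correctness and Complexity

Lemmas 6, 8 and 9 give the upper bounds.

**Theorem 10.** *Fix $r,d,\ell$. On $\mathcal G(r,d)$, an $\epsilon$-estimate of $B_\ell$ can be computed deterministically*

- *in $\tilde O(n)$ time if $\ell<\frac32(r+1)$;*
- *in $\tilde O(n^{2-\delta})$ time, for some $\delta=\delta(r,d)>0$, if $\ell<2(r+1)$.*

Taking $r=\ell$ gives near-linear time for every fixed $\ell$ on every class of bounded expansion.

## IV. Limits of the Exact Subspace

We now build networks in which the order of two targets decides a set containment problem. All weights $\mu$ are 1.

### A. Set containment

An instance consists of a list $\mathcal A$ of at least 16 sets of size $k\ge1$ and a nonempty list $\mathcal B$ of sets. Its *elements* are the members of these sets. Its size is

$$L=k(|\mathcal A|+|\mathcal B|)+\sum_{b\in\mathcal B}|b|.$$

Let $Z$ count the pairs $(a,b)\in\mathcal A\times\mathcal B$ with $a\subseteq b$. The question is whether $Z>0$.

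We will let each element of $a\cap b$ supply a path of length $\ell$ that ties with a path through a target. Every pair then contributes something, and we must cancel the pairs with $|a\cap b|<k$. Define integers $\gamma_0,\dots,\gamma_{k+2}$ and a function $\varphi$ by

$$\gamma_i=(-1)^{i+k+1}\binom{k+2}{i}\binom{i+k+4}{k+1},\qquad \varphi(y)=\sum_{i=0}^{k+2}\frac{\gamma_i}{y+i}.$$

Let $\Gamma=\frac12\sum_i|\gamma_i|$.

**Lemma 11.** *We have $\sum_i\gamma_i=0$ and $\Gamma=O(8^k)$. Moreover, $\varphi(4)=\dots=\varphi(k+4)=0$ and $\varphi(k+5)\ge1/(8\Gamma)$.*

For example, $k=1$ gives the coefficients $10,-45,63,-28$, with $\varphi(4)=\varphi(5)=0$ and $\varphi(6)=1/504$.

### B. The networks

We consider two cases: $p\ge2$ with $\ell\ge3p/2$, and $\ell=2$, for which we set $p=1$.

**Sheets.** A *sheet* has a node $s_a$ for each $a\in\mathcal A$, a node $t_b$ for each $b\in\mathcal B$, and a node $x_e$ for each element $e$. Join $s_a$ to $x_e$ by a path of length $\ell-p$ whenever $e\in a$. Join $x_e$ to $t_b$ by a path of length $p$ whenever $e\in b$. These paths are internally disjoint. The nodes $s_a,x_e,t_b$ lie in *layers* $0,\ \ell-p,\ \ell$ respectively, and each path advances one layer per step.

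For each $i$, take $|\gamma_i|$ disjoint sheets with *index* $i$ and with the sign of $\gamma_i$. There are $\Gamma$ sheets of each sign. Let $S$ and $T$ be the sets of all nodes $s_a$ and $t_b$, and let $S^\pm,T^\pm$ be their parts of each sign.

**Targets.** Add a triangle on $u,u',u''$ and a path $v'$–$v$–$v''$. The targets are $u$ and $v$.

**Completion for $\ell\ge3$.**

1. Add a path $z_2,\dots,z_{\ell-1}$ with $z_j$ in layer $j$. Join $z_{\ell-1}$ to all of $T$.
2. Place $u,u',u'',v,v',v''$ in layer 1 and join each to $z_2$. Join $u,u',u''$ to all of $S^+$, and $v,v',v''$ to all of $S^-$.
3. For each $s\in S$ in a sheet of index $i$, add $i$ *private* nodes in layer 1, each joined to $s$ and $z_2$.
4. Add a path $y_1,\dots,y_{\ell-1}$, the *spine*. Place $y_j$ in layer $j$ and join it to all other nodes of that layer. Also join $y_1$ to $S\cup\{z_2\}$, and $y_{\ell-1}$ to $T$.

**Completion for $\ell=2$.**

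1. Join $u,u',u''$ to $S^+\cup T^+$, and $v,v',v''$ to $S^-\cup T^-$.
2. For each sheet of index $i$, add $i$ nodes joined to all its $s_a$ and $t_b$. Add $k+2-i$ nodes joined to all its $s_a$, and another $k+2-i$ joined to all its $t_b$.
3. Add two nodes, each joined to every other node.

**Lemma 12.** *In both cases,*

$$B_\ell(u)-B_\ell(v)=2\Big(Z\,\varphi(k+5)-\frac1{\deg(v')}\Big).$$

*This difference is at least $2/n$ if $Z>0$, and at most $-2/n$ if $Z=0$.*

**Lemma 13.** *The network is biconnected, has diameter $\ell$, and has size $O(8^kL)$. For $\ell\ge3$ it belongs to $\mathcal G(p-1,\,3\ell+4+k)$. If also $\ell\ge2p$, it belongs to $\mathcal G(p-1,\,3\ell+5)$. For $\ell=2$ its degeneracy is $O(k+\max_b|b|)$.*

### C. Correctness and Complexity

**Theorem 14.** *Assume OVH, and fix $r\ge1$ and $\delta>0$. The following hold for bounded-error randomized algorithms, even on biconnected networks whose diameter equals the hop limit.*

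1. *For each fixed $\ell\ge\frac32(r+1)$ there is a $d$ such that $\mathsf{Compare}_\ell$ on $\mathcal G(r,d)$ cannot be solved in $O(n^{2-\delta})$ time.*
2. *If $\ell\ge2(r+1)$, one can take $d=3\ell+5$, independently of $\delta$.*
3. *$\mathsf{Compare}_2$ cannot be solved in $2^{o(d)}m^{2-\delta}$ time, where $d$ is the degeneracy.*

With two targets, Spearman's correlation is $\pm1$. By majority vote, the theorem also excludes guaranteeing any fixed positive expected correlation in these times. Since $K\le4m^2$, part 3 shows under OVH that the $O(K)$ bound of [1] cannot be replaced by $O(m+K^{1-\delta})$ on general networks.

## V. Conclusion

Under OVH, two hops is the largest exact subspace that can be evaluated to high precision in near-linear time on all classes of bounded degeneracy. Three hops is the largest for truly subquadratic time. Sparsity at scale $r$ moves these limits to $\lceil3(r+1)/2\rceil-1$ and $2r+1$.

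We have not determined the exponent for a given $d$ between the thresholds, or the thresholds for constant relative error.

## Appendix: Proofs

### Proof of Lemma 1

Suppose $x\le y$. Concatenating the two walks gives a walk from $y$ to $x$ of length at most $r$ with no node below $x$. The case $y\le x$ is symmetric. ∎

### Proof of Lemma 2

We build arcs of levels $1,\dots,r$. An arc of level $j$ joins two distinct nodes and stores a walk of length $j$ between them. The pairs of level 1 are the edges. For $j\ge2$, a pair $\{x,y\}$ has level $j$ if there are arcs $c\to x$ and $c\to y$ whose levels sum to $j$. We keep one such witness and concatenate its walks. The pairs of each level are oriented by a degeneracy order of the graph they form.

We claim that at each level all out-degrees are $O(1)$, and each node is inner to $O(1)$ stored walks. Assume this for the lower levels. Then each node is the apex $c$ of $O(1)$ witnesses, and each earlier arc occurs in $O(1)$ witnesses. This gives the second assertion.

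For the first, take an order witnessing $G\in\mathcal G(r,d)$ and any $Y\subseteq V$. For a pair inside $Y$, the smallest node of its walk lies in $\bigcup_{y\in Y}W_r[y]$, a set of size at most $d|Y|$. That node is an end of the walk for at most $d|Y|$ pairs, and is inner for $O(|Y|)$ pairs. So the pairs of the level form a graph of bounded degeneracy, proving the claim.

Let $\mathrm{Out}(s)$ consist of the $O(1)$ nodes reachable from $s$ by at most $r$ arcs, including $s$. Every path of length at most $r$ from $s$ to $x$ contains a node of $\mathrm{Out}(s)\cap\mathrm{Out}(x)$. To see this, start with its level-1 arcs. While two consecutive arcs both leave their common node, replace them by the arc whose level is their sum. At the end, all arcs point toward one node of the path.

The graph $F$ joining each $s$ to $\mathrm{Out}(s)\setminus\{s\}$ has bounded degeneracy. Output an order in which each node has $O(1)$ smaller $F$-neighbors. If $x\in W_r[s]$ in this order, shorten the witnessing walk to a path and take $z\in\mathrm{Out}(s)\cap\mathrm{Out}(x)$ on it. Then $x$ is $z$ or a smaller $F$-neighbor of $z$. This leaves $O(1)$ choices for $x$. ∎

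### Proof of Theorem 3

For $s,t\in V$, put $I=N^-(s)\cap N^-(t)$. Let $g_{st}(v)$ be $1/|I|$ if $v\in I$, and $0$ otherwise. Expanding $\int_0^1(1-x)^{|I|-1}dx$ gives

$$g_{st}(v)=\sum_{Y:\ v\in Y\subseteq I}\frac{(-1)^{|Y|-1}}{|Y|}.$$

Therefore

$$\sum_{s,t}\mu(s)\mu(t)g_{st}(v)=\sum_{Y\ni v}\frac{(-1)^{|Y|-1}}{|Y|}\Big(\sum_{s:\,Y\subseteq N^-(s)}\mu(s)\Big)^2.$$

Listing and radix-sorting the subsets of all $N^-(s)$ evaluates the right side for all $v$ in $O(d2^dn)$ operations.

The pair $(s,t)$ has the correct coefficient unless $s=t$, or $st\in E$, or some common neighbor $c$ lies outside $I$. In the last case $s$ or $t$ belongs to $N^-(c)$. There are $O(dm)$ such paths $s$–$c$–$t$, and we list them all. Together with $I$, they give the full common neighborhood of each exceptional nonadjacent pair. Correcting all exceptional terms takes $O(d^3n)=O(d2^dn)$ operations.

Every positive $B_2(v)$ is at least $1/n$. It therefore suffices to work to additive error $\epsilon/(4n)$ and round results below $1/(2n)$ to zero. This needs $O(d+\log(n/\epsilon))$ bits. ∎

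### Proof of Lemma 4

If $e_h(s)=x$, Lemma 1 shows that the first $h$ entries of the list of $s$ form a subset of $W_r[x]$. There are at most $2^D$ such prefixes. The nodes sharing a prefix are consecutive in $\prec$. ∎

### Proof of Lemma 5

*Arches.* An edge is an *arch*. If $x\ne y$ and $c>\max(x,y)$, then an arch from $x$ to $c$ followed by an arch from $c$ to $y$ is also an arch. The inner nodes of an arch exceed both its ends. Hence $c$ is its unique smallest inner node, and the decomposition is unique. By induction, every path whose inner nodes exceed both ends is an arch.

Call an arch *short* if its length is at most $r$, and *long* otherwise. Let $H_j(x,y)$ sum the monomials of the arches of length $j$ from $x$ to $y$. For $j\ge2$ and $x\ne y$,

$$H_j(x,y)=\sum_{i=1}^{j-1}\ \sum_{c>\max(x,y)}H_i(x,c)\,X_c\,H_{j-i}(c,y).$$

For $j\le\ell<2p$, one arch in each term is short. If it is the second, then $y\in W_r[c]$, and symmetrically for the first. A nonzero term is thus determined by a nonzero entry of an earlier $H_i$ and $O(1)$ further choices. Since $m=O(n)$, there are $O(n)$ nonzero terms in total, and we can list them.

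*Descents.* A *descent* is a concatenation of zero or more short arches, each ending below its start. A descent of length $i\le\ell$ from $s$ ends in $W_i[s]$, and has at most $D^\ell$ possible ends. Let $\Delta_i(s,x)$ sum the monomials of the descents of length $i$ from $s$ to $x$.

A *jump* is a long arch ending below its start, followed by a descent. The table that sums the monomials of the jumps of a given length has $O(n)$ nonzero entries. All these tables are computed from the $H_j$ with $O(n)$ gates.

*Decomposing a path.* Take an $s$–$t$ path of length $j\le\ell$ with smallest node $c$. Cut it at the successive minima met from $s$ to $c$ and from $t$ to $c$. The pieces are arches, and at most one is long. So the path has exactly one of three forms:

- descents from $s$ and $t$ to a common node;
- descents from $s$ to $x$ and from $t$ to $y$, with a jump from $y$ to $x$;
- the same, with a jump from $x$ to $y$.

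In any such representation, the arches must be cut at the successive minima. Thus each path has exactly one representation. Conversely, every concatenation of one of these forms is an $s$–$t$ walk.

Fix the form, the total length $j$, and the lengths $i,i'$ of the two descents. The monomials of these concatenations sum to

$$\sum_{x,y}\Delta_i(s,x)\,w(x,y)\,\Delta_{i'}(t,y).\tag{2}$$

Here $w$ is diagonal or is a jump table. It also carries the variables of those junctions $x,y$ that are inner positions, which depends only on the form and on whether $i,i'$ are zero. A jump has length at least $p$, so in that case $i+i'\le\ell-p$.

Let $U_j$ be the sum of the expressions (2) of total length $j$. No walk is shorter than $\mathrm{dist}(s,t)$, and every walk of that length is a path. This gives property 1.

Finally, split (2) into $O(1)$ channels. If $i\le\rho$, use the keys $f(s)=e_h(s)$ for $h\le D$, restricted to the nodes with $\Delta_i(s,e_h(s))\ne0$. Otherwise, let $f(s)$ be the $h$-th smallest $x$ with $\Delta_i(s,x)\ne0$, for $h\le D^\ell$. Put $a(s)=\Delta_i(s,f(s))$, and define $g,b$ in the same way. Properties 2 and 3 follow. At $X=\mathbf 1$, each entry counts walks of length at most $\ell$, so it is at most $n^{O(1)}$. ∎

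### Proof of Lemma 6

A bar denotes evaluation at $X=\mathbf 1$. The *profile* of $(s,t)$ records which channels are nonzero at $(s,t)$. For each of them, it also records

$$\lfloor\log_2\bar a_q(s)\rfloor,\qquad\lfloor\log_2\bar w_q(f_q(s),g_q(t))\rfloor,\qquad\lfloor\log_2\bar b_q(t)\rfloor.$$

There are $\tilde O(1)$ possible profiles. By Lemma 5, the profile is empty exactly when $\mathrm{dist}(s,t)>\ell$. Otherwise the least length $j$ of a recorded channel equals $\mathrm{dist}(s,t)$, and $\sigma_{st}=\bar U_j(s,t)$. We keep only nonempty profiles with $j\ge2$.

Such a profile $\tau$ determines an integer $\nu$ with $\nu\le\sigma_{st}<8\nu$: round each of the three factors of each channel of length $j$ down to a power of two. Choose a power of two $\theta\in[8\nu,16\nu)$, put $h_0=\lceil16\ln(1/\epsilon)\rceil$, and define

$$F_\tau(z)=\frac1\theta\sum_{h=0}^{h_0-1}\Big(1-\frac z\theta\Big)^h.$$

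For pairs of profile $\tau$,

$$\sigma_{st}F_\tau(\sigma_{st})=1-(1-\sigma_{st}/\theta)^{h_0}\in[1-\epsilon,1].$$

Now let

$$\Phi(X)=\sum_\tau\sum_{s,t}\mathbf 1[(s,t)\text{ has profile }\tau]\;\mu(s)\mu(t)\,F_\tau\big(\bar U_j(s,t)\big)\,U_j(s,t),$$

where $j$ depends on $\tau$. For a pair at distance $j$, the derivative of $U_j(s,t)$ with respect to $X_v$ at $\mathbf 1$ is $\sigma_{st}(v)$. Hence $\nabla\Phi(\mathbf 1)$ is an $\epsilon$-estimate.

Call a matrix *elementary for $q$* if it has the form $\alpha(s)\,\omega(f_q(s),g_q(t))\,\beta(t)$, with $\omega$ vanishing outside the support of $w_q$. For fixed $q$, these matrices are closed under entrywise products. They include $M_q$, $\bar M_q$, the indicator $\chi_q$ of $M_q\ne0$, and the indicator that $M_q$ is nonzero with three prescribed rounded logarithms.

The indicator of a profile is a product of indicators of the last kind and of factors $1-\chi_q$. Also, $F_\tau(\bar U_j)$ is a polynomial of degree below $h_0$ in $O(1)$ matrices $\bar M_q$, so it has $h_0^{O(1)}$ monomials. Expanding writes $\Phi$ as a linear combination of $\tilde O(1)$ product sums. Thus a circuit for $\Phi$ can be built in $\tilde O(T)$ time.

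By [15], all first derivatives of a division-free circuit can be computed by a division-free circuit only a constant factor larger. To control bit lengths, clear the denominators of the coefficients by one power of two with $\tilde O(1)$ bits. The desired derivatives become nonnegative integers with $\tilde O(1)$ bits. We evaluate the circuit modulo a larger power of two of $\tilde O(1)$ bits. ∎

### Proof of Lemma 7

Build a balanced binary tree on the columns, and sweep the rows. Each rectangle of $R_q$ meeting the current row adds its weight to a label $\lambda_q(z)$ at the $O(\log n)$ maximal subtrees $z$ inside its column interval. For each tree node $z$ and each $J\subseteq\{1,\dots,k\}$, maintain

$$Y(z,J)=\sum_{\text{leaves }t\text{ under }z}\beta(t)\prod_{q\in J}\ \sum_{z'\text{ on the path from }z\text{ to }t}\lambda_q(z').$$

At a leaf this is evaluated directly. At a node with children $z_0,z_1$,

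$$Y(z,J)=\sum_{J'\subseteq J}\Big(\prod_{q\in J\setminus J'}\lambda_q(z)\Big)\big(Y(z_0,J')+Y(z_1,J')\big).$$

A rectangle entering or leaving the sweep affects $O(\log n)$ tree nodes, including ancestors, and each needs $O(1)$ new gates. Row $s$ contributes $\alpha(s)\,Y(\mathrm{root},\{1,\dots,k\})$. ∎

### Proof of Lemma 8

Delete the rows and columns on which a key of a channel in $P$ is undefined. Let $\kappa(s)$ and $\kappa'(t)$ be the tuples of keys of the diagonal channels in $P$. The product of the diagonal factors is $\mathbf 1[\kappa(s)=\kappa'(t)]$ times a function of $s$, which we absorb into $\alpha$. Sort the rows by $\kappa$ and the columns by $\kappa'$, breaking ties by $\prec$. The indicator becomes a sum of at most $n$ rectangles.

Fix a bridge $q\in P$ of depth $(i,i')$. Call a triple $(\mathbf c,x,y)$ *used* if $w_q(x,y)\ne0$ and some pair $(s,t)$ satisfies

$$\kappa(s)=\kappa'(t)=\mathbf c,\qquad f_q(s)=x,\qquad g_q(t)=y.$$

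We list $O(n)$ triples that include all used ones. Let $c$ be a coordinate of $\mathbf c$ in a used triple, coming from a diagonal channel of depth $(h,h')$. Then

$$(i+h)+(i'+h')\le2\ell-p<2p,$$

so $i+h\le r$ or $i'+h'\le r$. Lemma 1 therefore applies to $c$ and $x$, or to $c$ and $y$. Consequently one of the following holds.

- Some coordinate $c$ has $x\in W_r[c]$. Then $t$ determines $\mathbf c$ and $y$, leaving $O(1)$ choices for $x$.
- Some coordinate $c$ has $y\in W_r[c]$. Then $s$ determines $\mathbf c$ and $x$, leaving $O(1)$ choices for $y$.
- Every coordinate lies in $W_r[x]\cup W_r[y]$. Then the table entry $(x,y)$ leaves $O(1)$ choices for $\mathbf c$.

Scanning the columns, the rows and the table gives the list. Remove duplicates and triples with $w_q(x,y)=0$.

Both sides of $q$ are tame. By Lemma 4, the pairs matching a listed triple form at most $4^D$ disjoint rectangles, which binary search locates. Give them weight $\omega_q(x,y)$. Summed over the list, these $O(n)$ rectangles equal $\mathbf 1[\kappa(s)=\kappa'(t)]\,\omega_q(f_q(s),g_q(t))$. Apply Lemma 7 to these matrices and the indicator. ∎

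### Proof of Lemma 9

Choose a tame side of each bridge, and set $\alpha$ or $\beta$ to zero wherever a key is undefined. By Lemma 4, we may replace each key on the chosen side by at most $2^D$ intervals of $\prec$. Each bridge table then has $O(n)$ entries, each pairing an interval with a key of the other side. Distinct intervals of one bridge are disjoint.

*Finding a gap.* Put $C=2k+1$ and $\Lambda_h=n^{\delta C^h}$ for $0\le h\le k+1$, so that $\Lambda_{k+1}=n$. These numbers divide the possible interval lengths into $O(1)$ classes. Split each bridge table by class and expand (1). This gives $O(1)$ sums, in each of which every bridge uses a single class.

In such a sum, one of the $k+1$ classes $[\Lambda_h,\Lambda_{h+1})$ is unused. Put $\Lambda=\Lambda_h$. Every bridge is then *fine*, with all intervals shorter than $\Lambda$, or *coarse*, with all intervals of length at least $\Lambda^C$.

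*Fine and diagonal channels.* Consider a fine bridge whose chosen side is the rows. For each $s$, list the keys paired with the interval containing $s$. These lists have total length $O(n\Lambda)$. Do the same for the columns when they are the chosen side. Treat a diagonal channel as a row-side channel with the one-element list $\{f_q(s)\}$.

Only $O(n/\Lambda)$ rows and columns have a list longer than $\Lambda^2$. Sum their terms directly with $O(n^2/\Lambda)$ gates, and remove them.

For a row-side channel, write

$$\omega_q(f_q(s),g_q(t))=\sum_{y\text{ in the list of }s}\omega_q(f_q(s),y)\,\mathbf 1[g_q(t)=y],$$

and symmetrically for a column-side channel. The product of the fine and diagonal factors becomes $\sum_{\mathbf y}A(s,\mathbf y)A'(t,\mathbf y)$, where $\mathbf y$ has one key per channel. Each row of $A$ and of $A'$ is supported on at most $\Lambda^{2k}$ explicitly known tuples.

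*Coarse channels.* The ends of the coarse intervals cut $V$ into $O(n/\Lambda^C)$ segments. On a product $I\times J$ of two segments, each coarse factor depends only on $s$ or only on $t$. Absorb it into $\alpha$ or $\beta$. The sum over $I\times J$ is then

$$\sum_{\mathbf y}\Big(\sum_{s\in I}\alpha(s)A(s,\mathbf y)\Big)\Big(\sum_{t\in J}\beta(t)A'(t,\mathbf y)\Big).$$

After sorting the tuples, this needs $O((|I|+|J|)\Lambda^{2k})$ gates. Over all $I$ and $J$, the total is

$$O(n^2\Lambda^{2k-C})=O(n^2/\Lambda)=O(n^{2-\delta}).\qquad∎$$

### Proof of Lemma 11

Comparing residues at $y=0,-1,\dots,-(k+2)$ gives

$$\varphi(y)=(k+2)\,\frac{(y-4)(y-5)\cdots(y-k-4)}{y(y+1)\cdots(y+k+2)}.$$

This shows the zeros. The degree of the denominator exceeds that of the numerator by two, so $\sum_i\gamma_i=0$. Next, $2\Gamma\le2^{k+2}\,2^{2k+6}$. Finally, $\Gamma\ge|\gamma_{k+1}|$ and

$$|\gamma_{k+1}|\,\varphi(k+5)=(k+2)\binom{2k+5}{k+1}\frac{(k+2)!\,(k+4)!}{(2k+7)!}=\frac{(k+2)^2}{(2k+6)(2k+7)}\ge\frac18.\qquad∎$$

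### Proof of Lemma 12

In both networks, $v'$ and $v''$ are nonadjacent and have the same neighbors. A shortest path containing $v',v,v''$ therefore has $v'$ and $v''$ as its ends. These two ordered pairs contribute $2/\deg(v')$ to $B_\ell(v)$. We describe the remaining paths for $u$. The description for $v$ is the same with the negative sheets.

*The case $\ell\ge3$.* Every edge joins equal or consecutive layers. Every node is on the spine or adjacent to it, so all distances are at most $\ell$.

Each of $u',u'',y_1$ is adjacent to all other neighbors of $u$. So, up to reversal, a shortest path through $u$ contains $s,u,s'$ or $s,u,z_2$, with $s,s'\in S^+$. The node $s$ must be an end of the path. Indeed, all its neighbors lie in layer 1, and are within two steps of $s'$ and of $z_2$ by way of $y_1$. The same holds for $s'$.

The common neighbors of $s$ and $s'$ are $u,u',u'',y_1$ and possibly some element nodes of a shared sheet. Their number does not depend on the indices of the sheets. Since there are $\Gamma$ sheets of each sign, these pairs contribute equally to $u$ and $v$.

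Now consider a shortest path starting $s,u,z_2$. For $1\le h<\ell$, we have $\mathrm{dist}(s,y_h)=h$, and every node of layer $h$ is within distance $h+1$ of $s$. After reaching $z_j$ in $j$ steps, the path can therefore neither move to $y_j$ nor return to layer $j-1$. It ends at some $z_j$ or in $T$. For each such endpoint, exactly one shortest path from $s$ uses $u$.

All shortest paths from $s$ to these endpoints advance one layer per step. Let $s=s_a$ lie in a sheet of index $i$.

- There are $i+4$ shortest paths to $z_j$, through the private nodes of $s$ and through $u,u',u'',y_1$.
- There are $i+5$ to a node of $T$ in another sheet, the extra one following the spine.
- There are $i+5+|a\cap b|$ to the node $t_b$ of the same sheet.

Summing over the sheets with their signs, these pairs contribute

$$2\sum_{a\in\mathcal A}\Big((\ell-2)\,\varphi(4)+(2\Gamma-1)|\mathcal B|\,\varphi(5)+\sum_{b\in\mathcal B}\varphi(5+|a\cap b|)\Big)$$

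to the difference. By Lemma 11, this equals $2Z\varphi(k+5)$.

*The case $\ell=2$.* The nonadjacent pairs of neighbors of $u$ are the pairs inside $S^+\cup T^+$. A pair from different sheets has five common neighbors. A pair on the same side of one sheet has $k+7$ common neighbors plus the shared elements, whatever the index. Both kinds cancel between $u$ and $v$. A pair $s_a,t_b$ in a sheet of index $i$ has $i+5+|a\cap b|$ common neighbors. These pairs again contribute $2Z\varphi(k+5)$.

*The gap.* We have $16\Gamma\le\Gamma|\mathcal A|\le\deg(v')\le n$. Hence $\varphi(k+5)\ge2/\deg(v')$, and both inequalities follow. ∎

### Proof of Lemma 13

There are $2\Gamma$ sheets, each contributing $O(L)$ nodes and edges.

For $\ell=2$, the two universal nodes give biconnectivity and diameter 2. The nodes of $S\cup T$ have degree $O(k+\max_b|b|)$, and deleting them leaves a graph of degeneracy at most 4.

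Let $\ell\ge3$. The spine has length $\ell-2$ and dominates the graph, while $S$ and $T$ are $\ell$ layers apart. So the diameter is $\ell$. Deleting a node off the spine leaves the graph connected through the spine. Deleting the whole spine leaves it connected through the targets and the $z_j$, and every spine node has a neighbor off the spine. So the graph is biconnected.

Order the nodes in four groups:

1. the $2\ell+3$ *global* nodes $y_j,z_j,u,u',u'',v,v',v''$;
2. the element nodes;
3. the nodes of $S\cup T$;
4. all other nodes.

Deleting the first two groups leaves subdivided stars, each centered at a node of $S\cup T$. We count $W_r[w]$ group by group, with $r=p-1$. A walk whose smallest node is not global avoids all global nodes.

A walk witnessing a node of group 4 stays in the interior of one sheet path, or at one private node. This gives at most $\ell$ nodes. A walk witnessing a node of group 3 stays in one star, which gives at most one node.

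Without the global nodes, distinct element nodes are at distance at least $\min(2(\ell-p),2p)\ge p$. So a path witnessing an element node contains no other element node. That node is thus $w$ itself or is attached to the star of $w$.

If the sheet paths of this star have length at least $p$, the witnessing path cannot contain the center, and at most one element node is possible. This covers the stars of $T$, and also those of $S$ when $\ell\ge2p$. Otherwise, a star of $S$ has $k$ attached element nodes.

The total is at most $(2\ell+3)+\ell+1+k$, and $k$ can be replaced by 1 when $\ell\ge2p$. ∎

### Proof of Theorem 14

We may assume $\delta\le1$. We use the standard block encoding of orthogonal vectors. Given two lists of $N\ge16$ vectors of dimension $c\log_2N$, split the coordinates into $k$ blocks of width at most $h$. An element is a block together with a bit pattern on it.

Represent a vector of the first list by the set $a$ of its $k$ patterns. Represent a vector of the second list by the set $b$ of all elements whose pattern is orthogonal to it on that block. Then $a\subseteq b$ exactly when the two vectors are orthogonal, and $|b|\le k2^h$.

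By Lemmas 12 and 13, one call to $\mathsf{Compare}_\ell$ decides the instance. The network is biconnected, has diameter $\ell$, has size $O(8^kk2^hN)$, and can be built in time near-linear in its size.

For parts 1 and 2, take $k=\lceil4c/\delta\rceil$ and $h=\lceil(c\log_2N)/k\rceil$. The network has size $O(N^{1+\delta/4})$. It lies in $\mathcal G(r,3\ell+4+k)$, and in $\mathcal G(r,3\ell+5)$ when $\ell\ge2(r+1)$. If either part failed, then for every $c$ we could decide the instance in time

$$O\big(N^{(1+\delta/4)(2-\delta)}\big)=O\big(N^{2-\delta/2}\big),$$

contradicting OVH.

For part 3, take $h=\lceil24c/\delta\rceil$ and $k=\lceil(c\log_2N)/h\rceil$. Then $8^k\le8N^{\delta/8}$, so the size is again $O(N^{1+\delta/4})$. The degeneracy is $O(\log N)$, so $2^{o(d)}=N^{o(1)}$. We would obtain time $N^{2-\delta/2+o(1)}$ for every $c$, again contradicting OVH. ∎
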